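# Vanishing Noise in Causal Discovery

Claude

*Autonomous unpublished manuscript*

### A Counterexample to the Flamingo Theorem and a Short Proof of Its Repair

**Abstract** The main theorem of Genin and Mayo-Wilson [2024] concerns faithful linear models with no Gaussian components and a bounded number of hidden variables. It asserts that causal orientation is decidable and that causal ancestry is progressively solvable. We show that both assertions are false as stated, already with one hidden variable and uniform noise. The only obstruction is that the noise term of an observed variable can shrink to a constant. Once this is excluded, every conclusion of the theorem holds, with no bound on the coefficients. The proof is short and self-contained. It works in two dimensions and needs neither canonical models nor a uniqueness theorem for linear structures.

**Keywords** Causal Discovery · Decidability · Progressive Solvability · Gaussian Components · Confounding

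## 1 Introduction: Two Ways to Imitate a Cause

Shimizu et al. [2006] showed that linear causal structure is identified when the noise terms are independent and non-Gaussian and nothing is hidden. Under faithfulness, ancestry among the observed variables remains identified when there are hidden variables [Hoyer et al., 2008, Salehkaleybar et al., 2020]. The two settings differ, however, in the error control they permit. Without hidden variables, a consistent method can keep its chance of misorienting an edge small at every sample size [Genin and Mayo-Wilson, 2020]. With hidden variables, it cannot [Genin, 2021].

Genin's counterexample uses noise terms with Gaussian components. Genin and Mayo-Wilson [2024] therefore propose the "flamingo" model, in which no linear combination of noise terms has such a component. Their main result, Theorem 15, says that error control is then restored. (We follow the text and numbering of their manuscript.)

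That theorem cannot be proved at its stated strength, because there is a second way to imitate a cause. If $X$ is an almost exact measurement of a hidden cause of $Y$, then the data look almost as if $X$ caused $Y$. This observation appears in Janzing et al. [2009]. We show that it refutes both positive assertions of the theorem. We then show that it is the only way for a sequence of flamingo models to approximate an ancestry relation that they lack. Consequently, the whole theorem holds under a *noise floor*: a known, arbitrarily small lower bound on the spread of the noise terms of $X$ and $Y$.

**Table 1** Success in the flamingo model

| | Orientation decidable | Ancestry progressively solvable |
|---|---|---|
| No hidden variables | yes | yes |
| Hidden variables | no | no |
| Hidden variables and a noise floor | yes | yes |

We know of no earlier correction, and of no argument for the theorem other than the original one. That argument uses a characterization of parsimonious models, two reductions to canonical form, a limit lemma from Genin [2021], a uniqueness theorem of Kagan et al. [1973], and general topological criteria for success. We retain its strategy of passing to a limit and comparing two linear representations, but we invoke none of these results. It is enough to study a single direction in the plane. Our prerequisites are textbook facts about weak convergence and characteristic functions, Hoeffding's inequality, and the Borel–Cantelli lemma.

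Section 2 defines the success concepts, and Section 3 constructs methods that achieve them. Section 4 introduces the models. Section 5 gives the counterexample, and Section 6 proves the repaired theorem.

## 2 Success Concepts: Definitions

We use the success concepts of Genin and Mayo-Wilson [2024]. Let $\mathcal M$ be a set of models. Each $M\in\mathcal M$ determines an absolutely continuous law $P_M$ on $\mathbb R^p$, from which observations are drawn independently. A **question** $\mathfrak Q$ is a countable family of disjoint subsets of $\mathcal M$, called **answers**. The answer containing $M$ is written $\mathfrak Q_M$.

A **method** is a sequence of measurable maps $\lambda_n:\mathbb R^{np}\to\mathfrak Q\cup\{\mathcal M\}$ whose level sets have Lebesgue-null boundaries. The output $\mathcal M$ expresses suspension of judgement. With $M$ ranging over $\cup\mathfrak Q$, a method is

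- **consistent** if $P_M^n(\lambda_n=\mathfrak Q_M)\to1$ for each $M$;
- **uniformly consistent** if this convergence is uniform in $M$;
- an **$\alpha$-decision procedure** if it is consistent and $P_M^n(M\notin\lambda_n)\le\alpha$ for all $M$ and $n$;
- **$\alpha$-progressive** if it is consistent and $P_M^{n_2}(\lambda_{n_2}=\mathfrak Q_M)+\alpha>P_M^{n_1}(\lambda_{n_1}=\mathfrak Q_M)$ for all $M$ and $n_1<n_2$.

A question is **uniformly decidable** if it has a uniformly consistent method. It is **decidable** if it has an $\alpha$-decision procedure for every $\alpha\in(0,1)$, and **progressively solvable** if it has an $\alpha$-progressive method for every such $\alpha$.

## 3 Topology, Or: From Separation to Methods

Write $M_k\Rightarrow M$ when $P_{M_k}$ converges weakly to $P_M$. All our negative results rest on the following standard fact.

**Lemma 1** *If $M_k\Rightarrow M$, then $P^n_{M_k}(\lambda_n=\mathcal A)\to P^n_M(\lambda_n=\mathcal A)$ for every method $\lambda$, sample size $n$ and output $\mathcal A$.*

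*Proof* The product laws converge weakly, and their limit gives no mass to the boundary of $\{\lambda_n=\mathcal A\}$. ∎

Call $\mathcal A\subseteq\mathcal M$ **open** if no sequence in $\mathcal M\setminus\mathcal A$ converges to a member of $\mathcal A$. The next theorem is a special case of results of Genin and Kelly [2017] and Genin [2018]. See Boeken et al. [2026] for more general criteria for testability. We prove it directly, by making precise the confidence-region reasoning in Section 3 of Genin and Mayo-Wilson [2024].

**Theorem 1** *Let the nonempty sets $\mathcal A_0,\mathcal A_1,\mathcal A_2$ partition $\mathcal M$, with $\mathcal A_1$ and $\mathcal A_2$ open. Then $\{\mathcal A_1,\mathcal A_2\}$ is decidable and $\{\mathcal A_0,\mathcal A_1,\mathcal A_2\}$ is progressively solvable.*

*Proof* Fix $\alpha\in(0,1)$ and enumerate $\mathbb Q^p$ as $q_1,q_2,\dots$. Let $F_M$ be the distribution function of $P_M$, and let $\hat F_n$ be the empirical distribution function. Put
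$$C_n=\Big\{M\in\mathcal M:\ \max_{j\le n}|F_M(q_j)-\hat F_n(q_j)|\le r_n\Big\},\qquad r_n=\sqrt{\frac{\log(4n^3/\alpha)}{2n}}.$$
Let $M$ be the true model. By Hoeffding's inequality, $\Pr(M\notin C_n)\le 2ne^{-2nr_n^2}=\alpha/(2n^2)$. So the event $G$ that $M$ lies in every $C_n$ has probability greater than $1-\alpha$.

By Borel–Cantelli, almost surely $M\in C_n$ for all large $n$, and we work on this event. If $M_n\in C_n$ along a subsequence, then eventually $|F_{M_n}(q_j)-F_M(q_j)|\le2r_n$. Thus
$$F_{M_n}(q_j)\to F_M(q_j)\text{ for every }j,\quad\text{and hence}\quad M_n\Rightarrow M. \tag{1}$$

Let $\lambda_n=\mathcal A_i$ if $\emptyset\ne C_n\subseteq\mathcal A_i$ with $i\in\{1,2\}$, and let $\lambda_n$ suspend judgement otherwise. On $G$, this method never errs. If $M\in\mathcal A_i$ with $i\in\{1,2\}$, then (1) and openness give $\lambda_n=\mathcal A_i$ for all large $n$. So $\lambda$ is an $\alpha$-decision procedure.

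Next, let $\pi_n=\lambda_k$ for the largest $k\le n$ such that $\lambda_k\ne\mathcal M$ and $C_k\cap C_n\neq\emptyset$. If there is no such $k$, let $\pi_n=\mathcal A_0$. If $M\notin\mathcal A_0$, then eventually $\pi_n=\lambda_n$ is correct. If $M\in\mathcal A_0$, then $\lambda_k\neq\mathcal M$ implies $M\notin C_k$, which happens for only finitely many $k$. For each such $k$, the model $M$ violates one of the non-strict inequalities defining $C_k$, so (1) gives $C_k\cap C_n=\emptyset$ for large $n$. Hence $\pi$ is consistent.

On $G$, every $C_k\cap C_n$ contains $M$ and $\lambda$ never errs, so once $\pi$ is correct it stays correct. Its chance of being correct can therefore drop by at most $\Pr(G^c)<\alpha$.

Finally, $\lambda_n$ and $\pi_n$ depend only on finitely many comparisons of sample coordinates with rational numbers. Their level sets are finite unions of boxes, so they are measurable and have null boundaries. ∎

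## 4 Linear Models in the Plane

A **linear causal model** is a system $\mathbf X=A\mathbf X+\mathbf e$, where $A$ is strictly lower triangular and the noise terms $e_k$ are independent and non-constant. There is an edge $X_l\to X_k$ when $A_{kl}\ne0$, and we write $X_l\rightsquigarrow X_k$ when there is a directed path. Solving the system gives $\mathbf X=B\mathbf e$ with $B=(I-A)^{-1}$. The matrix $B$ has unit diagonal, and for $k\neq l$ the total effect $B_{kl}$ vanishes unless $X_l\rightsquigarrow X_k$. The model is **faithful** if $B_{kl}\neq0$ whenever $X_l\rightsquigarrow X_k$.

Each model comes with an ordered list $\mathbf O$ of $p\ge2$ of its variables. These are the observed variables, and their joint law $P_M$ is assumed absolutely continuous. (Genin and Mayo-Wilson assign $\mathbf O$ by a separate map $P$. We count it as part of the model. Our positive results pass to subclasses and so hold for every $P$. Our examples are distinct systems, so one $P$ accommodates them all.)

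A random variable has a **Gaussian component** if it is distributed as a sum of two independent variables, one of which is Gaussian with positive variance. For $p\le d<\infty$ and $1<c\le\infty$, the flamingo class $\mathrm{FLNGCO}^c_{\le d}$ consists of the faithful models with at most $d$ variables in which all $|B_{kl}|<c$ and no linear combination of noise terms has a Gaussian component.

Fix two positions in $\mathbf O$. Call the variables in those positions $X$ and $Y$, and call their noise terms $e_X$ and $e_Y$. A class $\mathcal M$ splits into $\mathcal M^{\to}$, $\mathcal M^{\leftarrow}$ and $\mathcal M^\circ$, according as $X\rightsquigarrow Y$, $Y\rightsquigarrow X$, or neither. The **orientation question** is $\{\mathcal M^\to,\mathcal M^\leftarrow\}$, and the **ancestry question** is $\{\mathcal M^\circ,\mathcal M^\to,\mathcal M^\leftarrow\}$. The statement at issue is the following.

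**Claim** (Genin and Mayo-Wilson [2024], Theorem 15) *For $\mathcal M=\mathrm{FLNGCO}^c_{\le d}$ with $c$ finite, orientation is decidable but not uniformly decidable, and ancestry is progressively solvable but not decidable.*

Two rows of $B$ give a representation
$$(X,Y)=\sum_k v_ke_k,\qquad v_k\in\mathbb R^2. \tag{2}$$
Call a vector **horizontal** if it is a nonzero multiple of $(1,0)$. We need one causal fact, which also underlies the original argument and the identifiability results cited above.

**Lemma 2** *In a faithful model, if $X\not\rightsquigarrow Y$, then the coefficient of $e_X$ in (2) is $(1,0)$. If $X\rightsquigarrow Y$, then no $v_k$ is horizontal.*

*Proof* The first statement follows from the form of $B$. For the second, suppose $v_k$ has nonzero first coordinate. Then $X_k$ is $X$ or an ancestor of $X$, and hence an ancestor of $Y$. By faithfulness, $v_k$ has nonzero second coordinate. ∎

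## 5 The Flamingo Model: A Counterexample

The Claim fails as soon as one hidden variable is allowed.

**Theorem 2** *Let $\mathcal M=\mathrm{FLNGCO}^c_{\le d}$ with $d>p$, and let $0<\alpha<1$. Then*

1. *the orientation question has no $\alpha$-decision procedure;*
2. *the ancestry question has no $\alpha$-progressive method.*

We first describe the models involved. Let $U,V,W$ be independent and uniform on $[-1,1]$, and let $a,b,\delta\in[0,\frac12]$. Define
$$D_a:\qquad X=U,\qquad Y=aX+V.$$
For $a,\delta>0$, define a model with a hidden variable $L$ by
$$H_{a,b,\delta}:\qquad L=U,\qquad Y=aL+V,\qquad X=(1-ab)L+bY+\delta W.$$
If $p>2$, add $p-2$ isolated, observed, uniform variables to each model. In $H_{a,b,\delta}$ we have
$$(X,Y)=(1,a)\,U+(b,1)\,V+(1,0)\,\delta W. \tag{3}$$

All these models lie in $\mathcal M$. In $H_{a,b,\delta}$, the total effects of $L$ on $Y$, of $L$ on $X$ and of $Y$ on $X$ are $a$, $1$ and $b$, and there is no path from $Y$ to $X$ when $b=0$. So this model, like $D_a$, is faithful and has all $|B_{kl}|\le1<c$. Every linear combination of noise terms is bounded, and therefore has no Gaussian component. The observed laws are absolutely continuous because $ab\ne1$.

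The true answers are
$$D_0,\ H_{a,0,\delta}\in\mathcal M^\circ,\qquad D_a\in\mathcal M^\to\ \ (a>0),\qquad H_{a,b,\delta}\in\mathcal M^\leftarrow\ \ (b>0).$$
Clearly $D_a\Rightarrow D_0$ as $a\to0$. By (3), $H_{a,b,\delta}\Rightarrow D_a$ as $b,\delta\to0$.

*Proof (Theorem 2)* In each part, let $\lambda$ be a consistent method.

(1) Choose $n$ such that $\lambda_n=\mathcal M^\to$ with probability greater than $\alpha$ under $D_{1/2}$. By Lemma 1, the same holds under $H_{1/2,\delta,\delta}$ for small $\delta>0$. In that model the answer $\mathcal M^\to$ is false.

(2) We force a flip in the manner of Kelly and Mayo-Wilson [2010]. Let $\beta=(1+\alpha)/2$. Choose $n_1$ such that $\lambda_{n_1}=\mathcal M^\circ$ with probability greater than $\beta$ under $D_0$. By Lemma 1, this persists under $D_a$ for some $a>0$. Choose $n_2>n_1$ such that $\lambda_{n_2}=\mathcal M^\to$ with probability greater than $\beta$ under $D_a$. By Lemma 1 again, both inequalities persist under $H_{a,0,\delta}$ for some $\delta>0$. There the truth is $\mathcal M^\circ$, and the chance of outputting it falls from above $\beta$ to below $1-\beta$. The drop exceeds $2\beta-1=\alpha$. ∎

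The example locates the gap in the original argument. That argument obtains two representations of a limit law and matches their columns by a theorem of Kagan et al. [1973], quoted there as Theorem 16. Such matching requires non-constant noise terms (see Forré [2026, Section 4]), and a limit of non-constant terms may be constant. In the limit of (3), the column $(1,0)$ multiplies zero, and it has no counterpart in $D_a$.

A lower bound on variances would not close the gap. We could add to $\delta W$ an independent variable that equals $\pm1/\delta$ with probability $\delta^2/2$ each, and zero otherwise. The resulting noise term is bounded and has variance greater than one, but it still tends to zero in probability.

## 6 The Noise Floor, Or: Decidability Regained

Say that a model has **noise floor** $\eta\in(0,\frac12]$ if
$$\Pr(|e_X-x|\le\eta)\le1-\eta\quad\text{and}\quad\Pr(|e_Y-x|\le\eta)\le1-\eta\qquad\text{for all }x\in\mathbb R.$$
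Every model has some noise floor, since its noise terms are non-constant. What we assume is that one floor is known in advance, just as $c$ and $d$ are. A known bound on the densities of $e_X$ and $e_Y$ would supply one. No new condition is placed on the other noise terms.

**Theorem 3** *Let $p\le d<\infty$, $1<c\le\infty$ and $0<\eta\le\frac12$. Let $\mathcal M$ consist of the models in $\mathrm{FLNGCO}^c_{\le d}$ with noise floor $\eta$. Then*

1. *the orientation question is decidable, but not uniformly decidable;*
2. *the ancestry question is progressively solvable, but not decidable.*

*If $d=p$, the same holds for $\mathcal M=\mathrm{FLNGCO}^c_{\le d}$, with no floor.*

Together with Theorem 2, this shows that the Claim is true exactly when $d=p$. The fully observed case is close to the results of Genin and Mayo-Wilson [2020].

The proof has two ingredients. The first is a theorem of Marcinkiewicz [1939]. For completeness we include a proof, by the classical ridge inequality for characteristic functions.

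**Lemma 3** *If $\mathbb Ee^{isZ}=e^{h(s)}$ for real $s$ near $0$, where $h$ is a polynomial with $h(0)=0$, then $Z$ is Gaussian or constant.*

*Proof* Put $g(z)=h(-iz)$. The characteristic function is smooth near $0$, so $Z$ has all moments, and they are the derivatives at $0$ of the entire function $e^g$. Summing the even terms of its Taylor series gives $\mathbb E\cosh(rZ)<\infty$ for all real $r$. Hence $\mathbb Ee^{zZ}=e^{g(z)}$ for all $z\in\mathbb C$. It follows that $g$ has real coefficients and that $\operatorname{Re}g(z)\le g(\operatorname{Re}z)$.

Suppose $g$ has leading term $\kappa z^m$ with $m\ge3$. Setting $z=re^{i\theta}$ and letting $r\to\infty$ gives $\kappa\cos m\theta\le\kappa\cos^m\theta$. Take $\theta=2\pi/m$ if $\kappa>0$, and $\theta=\pi/m$ if $\kappa<0$. The left side is $|\kappa|$, and the right side is smaller because $0<\theta<\pi$. This contradiction shows that $\deg g\le2$. ∎

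The second ingredient says that vanishing noise is the only obstruction. It holds for the whole flamingo class, with no floor.

**Theorem 4** *Suppose that $M_n\Rightarrow M$ in $\mathrm{FLNGCO}^\infty_{\le d}$, and that $X\rightsquigarrow Y$ holds in $M$ but in none of the $M_n$. Then, along a subsequence, $e_X(M_n)-x_n\to0$ in probability for some constants $x_n$.*

*Proof* **Step 1: pass to the limit.** Rescaling and centering the noise terms in (2), and padding with zero terms, write the pair in $M_n$ as
$$(X_n,Y_n)=\mu_n+\sum_{l=1}^d w_{nl}f_{nl}.$$
Here $\mu_n\in\mathbb R^2$, the $w_{nl}$ are unit vectors, and $f_{n1},\dots,f_{nd}$ are independent with median zero. By Lemma 2, we may take $w_{n1}=(1,0)$, with $f_{n1}$ a translate of $e_X(M_n)$.

Given $0<\epsilon<\frac12$, choose $R$ such that $\Pr(\|(X_n,Y_n)\|>R)\le\epsilon$ for all $n$. The projection of $(X_n,Y_n)$ on $w_{nl}$ is $f_{nl}$ plus an independent variable. By Fubini's theorem, some interval of length $2R$ therefore contains $f_{nl}$ with probability at least $1-\epsilon$. This interval must contain the median $0$, so $\Pr(|f_{nl}|>2R)\le\epsilon$. Thus the $f_{nl}$ are tight, and consequently the $\mu_n$ are bounded.

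Pass to a subsequence along which $\mu_n$ converges, $w_{nl}\to w_l$ and $f_{nl}\Rightarrow f_l$, and take the $f_l$ independent. Collect the terms with horizontal $w_l$, together with the first coordinate of $\lim\mu_n$, into a single term $(Z,0)$. Comparing with the representation (2) of $M$ gives
$$\sum_kv_ke_k=(X,Y)\overset{\text{law}}=(Z,0)+(0,y)+\sum_{l:\ w_l\text{ not horizontal}}w_lf_l. \tag{4}$$
Here $y$ is a constant, the terms on the right are independent, and $Z$ is $f_1$ plus an independent variable.

**Step 2: eliminate the other directions.** We use the classical elimination idea of Darmois and Skitovich, which is usually carried out by finite differences [Kagan et al., 1973, Forré, 2026]. Evaluate the characteristic functions in (4) at $(s,t)$ near the origin, and take continuous logarithms vanishing there. By Lemma 2, every nonzero term other than $(Z,0)$ points along a vector with nonzero second coordinate. Such a term contributes a continuous function of $t+\gamma s$ for some real $\gamma$. So $h(s)=\log\mathbb Ee^{isZ}$ satisfies an identity
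$$h(s)=\sum_{k=1}^Nh_k(t+\gamma_ks),\qquad |s|,|t|<2\tau,$$
for some $\tau>0$ and continuous functions $h_k$.

Convolve in $t$ with a smooth probability density supported in $(-\tau,\tau)$. The left side is unchanged, and each $h_k$ is replaced by a smooth function. So on $|s|,|t|<\tau$ we may assume that all the functions are smooth. Now apply $\prod_{k=1}^N(\partial_s-\gamma_k\partial_t)$. The factors commute, and the $k$th factor annihilates the $k$th summand. Hence $h^{(N)}=0$ near $0$. By Lemma 3, $Z$ is Gaussian or constant.

**Step 3: exclude the Gaussian.** By (4), $X$ is distributed as $Z$ plus an independent variable. But $X$ is a linear combination of the noise terms of $M$, so it has no Gaussian component. Hence $Z$ is constant. Then $|\mathbb Ee^{isf_1}|\ge|\mathbb Ee^{isZ}|=1$ for all $s$, so $f_1$ is constant too. Therefore $f_{n1}$ converges to a constant in probability. ∎

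*Proof (Theorem 3)* By Theorem 1 and symmetry, the positive assertions follow once $\mathcal M^\to$ is shown to be open. Suppose that models $M_n\in\mathcal M\setminus\mathcal M^\to$ converge to $M\in\mathcal M^\to$. By Theorem 4, $e_X(M_n)-x_n\to0$ in probability along a subsequence. This contradicts the noise floor.

If $d=p$, we reach a contradiction without the floor. All variables are then observed, so the equation for $X$ gives $e_X(M_n)=u_n\cdot\mathbf O_n$ with $\|u_n\|\ge1$. Divide by $\|u_n\|$ and pass to a further subsequence along which $u_n/\|u_n\|$ converges to a unit vector $u$. In the limit, $u\cdot\mathbf O$ is constant, contrary to the absolute continuity of $P_M$.

For the negative assertions we use weak edges, as Genin and Mayo-Wilson do. For $a>0$, let $D'_a$ be the model $Y=V$, $X=aY+U$, with isolated variables added as before. The models $D_0$, $D_a$ and $D'_a$ are fully observed and have every noise floor $\eta\le\frac12$, so they lie in $\mathcal M$. Both $D_a$ and $D'_a$ converge to $D_0$ as $a\to0$.

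A uniformly consistent method for orientation would, at some fixed sample size, be correct with probability at least $2/3$ under every $D_a$ and $D'_a$ with $a>0$. By Lemma 1, two disjoint events would then each have probability at least $2/3$ under $D_0$, which is impossible.

Finally, fix $\alpha<1$. Under $D_0$, a consistent method for ancestry outputs $\mathcal M^\circ$ with probability greater than $\alpha$ at some sample size. By Lemma 1, it does the same under $D_a$ for some $a>0$, where that answer is false. ∎

## 7 Conclusion

Excluding Gaussian components does not by itself restore error control in confounded linear models, since an accurate measurement of a hidden cause can still pass for a cause. The flamingo theorem is therefore false as stated whenever hidden variables are allowed. A noise floor for the two variables of interest restores all of its conclusions.

In other respects the repaired theorem needs less than the original. The coefficients may be unbounded. Moreover, the proof uses the absence of Gaussian components only for $X$ and $Y$ themselves, and not for every linear combination of noise terms.
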